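# Probabilistic tractography at a fixed noise level: limit curves, coverage and rate-optimal averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Probabilistic tractography samples fiber trajectories through noisy diffusion tensor data, and the spread of the samples is read as uncertainty. We determine what it computes in three dimensions as the number $n$ of voxels grows while the noise per voxel stays fixed. We assume a twice differentiable tensor field and independent voxels. The tracker reads a bounded window, advances through the slices without a stopping rule, and satisfies two mixing conditions. These hold for voxelwise posterior sampling in a forward cone, with any step size. Given the data, the trajectories form an asymptotically Gaussian cloud of width $n^{-1/6}$ around a deterministic limit curve. The ellipsoids of the cloud cover the true fiber with probability tending to 0 or 1, whatever their nominal level. Under Gaussian or Rician noise, the limit curve differs from the fiber for almost every tensor at the seed. The mean of the cloud, however, is much closer to the limit curve than the width suggests. With seeds spread over a small disc its error is of order $n^{-1/3}$. Under a rank condition this rate is minimax, and with a point seed the mean is asymptotically normal at the scale $n^{-1/3}\sqrt{\log n}$, so that repeated scans give asymptotically exact confidence ellipsoids. For small, bounded, rotation invariant noise we give a tracker whose limit curve is the true fiber. It attains the minimax rate without smoothing the tensor field.

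## 1 Introduction

Let $M$ be an unknown field of symmetric positive definite $3\times3$ matrices on $G=[0,1]\times\mathbb R^2$, whose points we write as $(t,x)$. Let $v(M)=(v_1,v_2,v_3)^*$ be the leading unit eigenvector and $s(M)=(v_2,v_3)^*/v_1$ its slope. The fiber issued from a known point $(0,a)$ is the solution of

$$\frac{dx(t)}{dt}=s(M(t,x(t))),\qquad x(0)=a. \tag{1}$$

One noisy measurement of $M$ is available in each voxel of a cubic grid with $n$ voxels per unit volume. We ask what can be learned about $x(t)$ by drawing many random trajectories through these measurements, when $n\to\infty$ and the noise level in a voxel is fixed.

The question comes from diffusion tensor imaging (DTI), where $M$ describes the diffusion of water in the brain and the curves (1) model bundles of axons. Probabilistic tractography attaches a posterior or bootstrap distribution of directions to each voxel. It grows streamlines from a seed by repeatedly drawing a direction and taking a step; see Behrens et al. (2003), Parker and Alexander (2003), Lazar and Alexander (2005), and Friman et al. (2006). The resulting cloud of streamlines is widely used to express uncertainty about a fiber.

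Asymptotic theory has been developed for a different method, which smooths the field and then solves the differential equation. Koltchinskii et al. (2007) proved a central limit theorem for vector fields, and Sakhanenko (2010, 2011) showed that their rate, $n^{-1/3}$ in three dimensions, is optimal. Carmichael and Sakhanenko (2016) treated tensor data. Oh and Sakhanenko (2026) and Chang et al. (2026) give recent results on simultaneous inference. Carmichael and Sakhanenko offered their estimator as an alternative to probabilistic tractography. They pointed out that it was unknown whether the sampling methods converge, how fast they do so, whether their uncertainty statements are valid, and how many samples should be drawn.

Error accumulation along a streamline has been studied by perturbation methods and random walk models (Anderson 2001; Boguñá et al. 2005). Tournier et al. (2011) showed that the spread depends on the step size, and Reisert (2015) described the cloud by a Fokker–Planck equation for a given orientation field. We know of no result on the sampling distribution of the cloud itself, which is what a coverage statement requires.

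This paper answers the four questions for *local trackers*. These read a bounded window of voxels and advance through the slices without stopping. We assume a twice differentiable field, independent voxels with a regular noise law, and two mixing conditions on the tracker.

1. Given the data, the cloud is asymptotically Gaussian, with width $n^{-1/6}$, around a deterministic curve $\bar x$. Its ellipsoids have limiting coverage 0 or 1 for the fiber, never the nominal level (Theorem 1).
2. The mean of $n^{1/3}$ streamlines, seeded in a disc of radius $n^{-1/6}$, estimates $\bar x$ at the rate $n^{-1/3}$. Under a rank condition this rate is minimax, and a point seed gives an asymptotically normal mean whose bias relative to $\bar x$ is negligible (Theorem 2).
3. Under Gaussian or Rician noise, every such tracker has $\bar x\ne x$ for almost every tensor at the seed (Theorem 3).
4. For rotation invariant noise, a bootstrap tracker with long steps has $\bar x=x$ if the noise is bounded and small relative to the eigenvalue gap. If the noise is Gaussian, its bias is exponentially small in the squared signal-to-noise ratio (Theorem 4).

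A streamline is a random walk in the random environment formed by the data, and we borrow from that subject. Conditional central limit theorems for walks in space-time environments are due to Boldrighini et al. (1997) and Rassoul-Agha and Seppäläinen (2005). We use the two-walk method of Bolthausen and Sznitman (2002). For translation invariant lattice walks without memory, Ferrari and Fontes (1998) related the variance of the conditional mean to collisions and obtained logarithmic Gaussian fluctuations in two dimensions; see also Balázs et al. (2006). A tracker has memory, and the law of its environment varies in space. We handle both features with correctors (Papanicolaou et al. 1977), a test function of the kind used by Lamperti (1960), and a coupling argument across scales.

Section 2 fixes the model and Section 3 the procedure. Section 4 lists the conditions and Section 5 states the results. Section 6 compares the procedure with kernel smoothing, Section 7 treats specific trackers, and Section 8 discusses limitations. The Appendix contains the proofs.

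## 2 Notation and framework

Vectors are columns and $^*$ denotes transposition. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}\in[0,1]$ for the total variation distance. Let $\mathcal D$ be the set of positive definite matrices with a simple leading eigenvalue and $v_1\ne0$. On $\mathcal D$ we take $v_1>0$.

Let $N$ be an integer, $\varepsilon=1/N$ and $n=N^3$. Slice $k$, for $0\le k<N$, consists of the voxels $(k,z)$, $z\in\mathbb Z^2$. We observe independent variables

$$Y_{k,z}\sim p\big(\,\cdot\,;M(k\varepsilon,\varepsilon z)\big), \tag{2}$$

where the family of densities $p$ does not depend on $n$. The slab $G$ is unbounded only to avoid boundary conventions. Our procedures can reach only $O(n)$ voxels.

Two families are standard. In the *Gaussian model*, $Y$ is a fixed linear function of $M$ plus a centered normal vector with a fixed nonsingular covariance. In the *Rician model*, $Y$ has components $|S_0\exp(-c\,g_i^*Mg_i)+\sigma\xi_i|$, where the $g_i$ are gradient directions and the $\xi_i$ are independent complex standard normal variables.

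We write $\mathbb E^Y$ for expectation given all the data. Positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the field within the class $\mathcal F$ of Section 4.

## 3 Two-step estimation procedure

**Step (i):** *Sampling streamlines* On entering slice $k$, a streamline has a lattice position $\zeta_k\in\mathbb Z^2$ and an internal state $u_k$ in a standard Borel space $\mathbb U$. The internal state may hold the position within the voxel, the previous direction, or data read earlier. A *local tracker* is a measurable rule

$$(\zeta_{k+1}-\zeta_k,\;u_{k+1})=\Phi\big(u_k,\,(Y_{k,\zeta_k+z})_{|z|\le R},\,\omega_k\big),\qquad |\zeta_{k+1}-\zeta_k|\le R. \tag{3}$$

Here $\Phi$ and $R$ do not depend on $n$, and the $\omega_k$ are i.i.d. random numbers independent of the data. The streamline is $X_n(t)=\varepsilon\zeta_{\lfloor tN\rfloor}$. Reporting positions within voxels would change it by $O(\varepsilon)$, which affects none of the results.

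The state $u_0$ is fixed. For a *point seed*, $\zeta_0$ is a lattice point nearest to $Na$. For a *disc seed*, we add to that point an independent uniform draw from $\{z\in\mathbb Z^2:|z|\le\sqrt N\}$.

**Step (ii):** *Averaging* Draw $S$ streamlines from the same data, with independent seeds and random numbers. Let $\hat X_{n,S}(t)$ be their mean. The case $S=\infty$ is the *barycenter*

$$\hat X_n(t)=\mathbb E^YX_n(t).$$

The *cloud* is the conditional law of $X_n(t)$ given the data. Let $\hat\Omega_n(t)$ be its covariance. Reading the cloud as a statement of uncertainty gives the ellipsoid

$$\mathcal E_{n,\alpha}(t)=\big\{x:(x-\hat X_n(t))^*\hat\Omega_n(t)^{-1}(x-\hat X_n(t))\le\chi^2_{2,1-\alpha}\big\}. \tag{4}$$

## 4 Foundations for main results

Let $\mathcal O$ be an open set of positive definite matrices. In the constant field $M\equiv A$, with the data integrated out, $(\zeta_k,u_k)$ is a Markov chain. Denote its kernel by $P_A$. We use the following conditions.

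(A1) The field belongs to the class $\mathcal F$ of twice continuously differentiable maps from $G$ into a compact set $\mathcal M\subset\mathcal O$ whose first and second derivatives are bounded by a constant $L>0$. Whenever the fiber (1) is mentioned, $\mathcal M\subset\mathcal D$.

(A2) The map $A\mapsto p(\cdot;A)$ from $\mathcal O$ into $L^1$ is twice continuously differentiable, and $A\mapsto\sqrt{p(\cdot;A)}$ is locally Lipschitz into $L^2$.

(A3) For each $A\in\mathcal O$ there is $\ell$ such that
$$\sup_{u,u'\in\mathbb U,\ |z|\le1}\mathrm{TV}\big(P_A^\ell((0,u),\cdot),\,P_A^\ell((z,u'),\cdot)\big)<1.$$

(A4) For each $A\in\mathcal O$ and $r>0$ there are $\ell$ and $c>0$ with the following property. In the constant field $A$, from any two initial states, two streamlines that share the data satisfy $\max_{k\le\ell}|\zeta_k-\zeta_k'|>r$ with probability at least $c$.

Under (A3) the chain $u_k$ has a unique invariant law $\pi_A$. Define the *drift* $b(A)$ as the mean of $\zeta_1-\zeta_0$ under $P_A$ when $u_0\sim\pi_A$. It is differentiable by Lemma 1 below. Some results also need

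(A5) The derivative $b'(A)$ has rank 2 for all $A\in\mathcal M$.

Condition (A2) holds in the Gaussian and Rician models. By Fatou's lemma it implies locally bounded Fisher information.

Condition (A3) says that the tracker forgets its internal state and small changes of position. Condition (A4) says that it is random enough for two streamlines to separate, which excludes deterministic trackers. Both are verified in Section 7.

Condition (A5) says that the data can steer the tracker in both transverse directions. It holds if $b=s$.

## 5 Main results

Two lemmas underlie the theory.

**Lemma 1** *Suppose (A2) and (A3) hold. For $A\in\mathcal O$ there are bounded functions $\chi_A:\mathbb U\to\mathbb R^2$ and $\Theta_A:\mathbb U\to\mathbb R^{2\times2}$ and a positive definite matrix $\Gamma(A)$ with the following property. Under $P_A$, from every initial state, the vector $D=\zeta_1-\zeta_0-b(A)+\chi_A(u_1)-\chi_A(u_0)$ satisfies*

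$$\mathbb ED=0,\qquad \mathbb E\big[DD^*+\Theta_A(u_1)-\Theta_A(u_0)\big]=\Gamma(A). \tag{5}$$

*The maps $b,\Gamma,\chi,\Theta$ are twice continuously differentiable in $A$, the last two in the supremum norm. Uniformly for $A$ in compact sets,*

$$\mathrm{TV}\big(P_A^j((z,u),\cdot),P_A^j((z',u'),\cdot)\big)\le C(1+|z-z'|)/\sqrt j. \tag{6}$$

Say that two streamlines *meet* in slice $k$ if $|\zeta_k-\zeta_k'|\le2R$.

**Lemma 2** *Suppose (A1)–(A4) hold. Start two streamlines in the same slice from states at lattice distance $\rho$, and run them for $j$ slices on the same data. The expected number of meetings is at most $C(1+\log j)$. If $\rho\le2\sqrt N$, it is at most $C+C\log\big(1+\sqrt j/(1+\rho)\big)$.*

Put $\beta=b\circ M$. Define the *limit curve* $\bar x$ and a matrix function $\Omega$ by

$$\frac{d\bar x}{dt}=\beta(t,\bar x),\quad \bar x(0)=a,\qquad \frac{d\Omega}{dt}=\nabla\beta\,\Omega+\Omega\,\nabla\beta^*+\Gamma(M),\quad\Omega(0)=0.$$

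Here $\nabla$ acts on $x$, and the coefficients are evaluated at $(t,\bar x(t))$.

**Theorem 1** *Suppose (A1)–(A3) hold. Use a point seed, and fix $M$ and $t\in(0,1]$.*

*(a) We have $\mathbb E\sup_{r\le1}|X_n(r)-\bar x(r)|^2\le Cn^{-1/3}$, and $n^{1/6}(X_n(t)-\bar x(t))$ converges in distribution to $\mathcal N(0,\Omega(t))$.*

*(b) Suppose also (A4). The conditional law of $n^{1/6}(X_n(t)-\bar x(t))$ given the data converges weakly, in probability, to the same limit. For every $\alpha\in(0,1)$ the ellipsoid (4) contains a fraction $1-\alpha+o_P(1)$ of the cloud, whereas*

$$P\big(x(t)\in\mathcal E_{n,\alpha}(t)\big)\to\begin{cases}1,&\bar x(t)=x(t),\\0,&\bar x(t)\ne x(t).\end{cases}$$

Thus, at its own scale, the cloud does not depend on the realized noise. The next theorem, our main result, identifies the scale at which its center does.

**Theorem 2** *Suppose (A1)–(A4) hold.*

*(a) For $N\ge2$ and $1\le S\le\infty$,*

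$$\sup_{M\in\mathcal F}\mathbb E\sup_{t\le1}|\hat X_{n,S}(t)-\bar x(t)|^2\le \frac{Cn^{-1/3}}{S}+\begin{cases}Cn^{-2/3}&\text{for a disc seed},\\ Cn^{-2/3}\log n&\text{for a point seed}.\end{cases}$$

*(b) Suppose also (A5). Use a point seed and fix $t\in(0,1]$. There are deterministic matrices $\Sigma_n$, depending on $M$ and $t$, whose eigenvalues lie between $cn^{-2/3}\log n$ and $Cn^{-2/3}\log n$ for large $n$, such that*

$$\Sigma_n^{-1/2}\big(\hat X_n(t)-\bar x(t)\big)\to\mathcal N(0,I)$$

*in distribution, uniformly over $M\in\mathcal F$.*

*(c) Suppose (A5) holds and $\mathcal M$ has an interior point. For large $n$, every estimator $T_n$ satisfies $\sup_{M\in\mathcal F}\mathbb E|T_n-\bar x(1)|^2\ge cn^{-2/3}$.*

*Sketch of proof* After a change of coordinates and a bounded correction, $\zeta_k$ is a martingale. The increments of two streamlines are uncorrelated unless they meet. The variance of the barycenter is therefore at most of order $\varepsilon^2$ times the expected number of meetings. By Lemma 2 this number is $O(\log N)$ for a point seed and $O(1)$ for a disc seed. For (b) we show that the quadratic variation of the barycenter concentrates, and we bound it below by a Cramér–Rao argument.

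**Corollary 1** *Suppose (A1)–(A5) hold, and fix $t\in(0,1]$. Take $m\ge3$ independent scans, with $m$ fixed. Compute $\hat X_{n,S}(t)$ from each, with a point seed and $S\ge N$. Let $\tilde X$ and $\tilde\Sigma$ be the sample mean and sample covariance of these $m$ points. The ellipsoid*

$$\Big\{x:\ m(x-\tilde X)^*\tilde\Sigma^{-1}(x-\tilde X)\le\tfrac{2(m-1)}{m-2}F_{2,m-2;1-\alpha}\Big\} \tag{7}$$

*covers $\bar x(t)$ with probability tending to $1-\alpha$, uniformly over $\mathcal F$. Its diameter is $O_P(n^{-1/3}\sqrt{\log n})$.*

### 5.1 Implementation

1. For a point estimate, draw $S=N$ streamlines from a disc seed and average them. More streamlines do not improve the rate. The cost is $O(n^{2/3})$ evaluations of $\Phi$.
2. For a confidence region, draw $S=N$ streamlines from a point seed in each of $m\ge3$ scans. Average within scans and form (7).

Neither step requires an estimate of a derivative of $M$.

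### 5.2 The limit curve and the fiber

The statements above concern $\bar x$. Under the usual unbounded noise laws, no choice of tracker makes it equal to the fiber in general.

**Theorem 3** *Consider the Gaussian or the Rician model, and let $\mathcal O$ be the set of all positive definite matrices. For every local tracker satisfying (A3), the set $\{A\in\mathcal D:b(A)=s(A)\}$ has Lebesgue measure zero. If $M$ satisfies (A1) and $M(0,a)$ is outside this set, then $\bar x(t)\ne x(t)$ for all sufficiently small $t>0$.*

Condition (A4) is not needed, so deterministic trackers satisfying (A3) are included. Theorem 4 shows that the bias can be very small, and that it can vanish for bounded noise.

## 6 Theoretical comparison with the kernel estimator

For $d=3$, the estimator of Carmichael and Sakhanenko (2016) uses a bandwidth $h_n\asymp n^{-1/6}$. Its bias and standard deviation both have order $n^{-1/3}$. By Theorem 1, the cloud has width of the same order as $h_n$. Its width therefore corresponds to the *bandwidth* of the kernel estimator and not to its *standard error*.

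This gives a heuristic explanation of Theorem 2. The barycenter averages the data over the region visited by the streamlines, so it acts as a kernel estimator with bandwidth $\sqrt\varepsilon$. In dimension $d$ this bandwidth would be $n^{-1/(2d)}$, while the optimal one is $n^{-1/(d+3)}$. The two agree exactly when $d=3$.

With a point seed the cloud is narrower near its origin. This undersmooths by just enough for the variance to dominate the $O(\varepsilon)$ bias, at the price of a factor $\sqrt{\log n}$.

The kernel estimator keeps one important advantage. It averages the tensors before extracting eigenvectors, over a growing number of voxels, so Theorem 3 does not apply to it.

## 7 Examples

### 7.1 Voxelwise posterior sampling

Measure positions in voxel units. Fix a step length $\delta>0$ and $\kappa\in(0,1)$, and let $\mathcal C$ be the cap of unit vectors $V$ with $V_1\ge\kappa$. At each step the tracker selects a voxel, draws $V\in\mathcal C$ from a law $\nu(y,\cdot)$ determined by the data $y$ in that voxel, and moves by $\delta V$. The voxel is either the one containing the current point or, as in the probabilistic interpolation of Behrens et al. (2003), one of the eight surrounding voxels chosen with trilinear weights.

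This rule has the form (3). The state $(\zeta_k,u_k)$ records the first point of the path whose first coordinate is at least $k$. Its integer transverse part is $\zeta_k$, while $u_k$ holds the fractional part and the overshoot. With interpolation, number the slices so that points with first coordinate in $[k,k+1)$ consult slices $k-1$ and $k$. Then $u_k$ also stores the data of slice $k-1$ near $\zeta_k$, with arbitrary fixed values when $k=0$.

**Proposition 1** *Suppose that for each $A\in\mathcal O$ there are a set $\mathcal Y$ of positive $p(\cdot;A)$-probability, an open cap $\mathcal C'\subset\mathcal C$ and $c>0$ such that $\nu(y,\cdot)$ dominates $c$ times surface measure on $\mathcal C'$ for all $y\in\mathcal Y$. Then (A3) and (A4) hold, for every $\delta>0$.*

The hypothesis holds whenever $\nu(y,\cdot)$ has a positive continuous density on $\mathcal C$ for every $y$. This covers exact sampling from such a posterior restricted to $\mathcal C$.

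### 7.2 A tracker that follows the fiber

Suppose the datum in a voxel is the fitted tensor $M+\Xi$, where $\Xi$ is a random symmetric matrix. Assume that $O\Xi O^*$ has the law of $\Xi$ for every rotation $O$. Assume also that the density of $\Xi$ is either centered Gaussian, or positive at 0 with a smooth compactly supported square root.

The Gaussian case arises from least squares with homoscedastic noise and the six icosahedral gradient directions, because $\sum_i(g_i^*\Xi g_i)^2$ is then rotation invariant; compare Batchelor et al. (2003).

Use the voxel containing the current point, and a step $\delta\ge1/\kappa$. At each step add a fresh copy $\Xi'$ of the noise to the fitted tensor. Let $V$ be the leading eigenvector of the sum, with $V_1\ge0$. If $V\notin\mathcal C$, replace it by $(1,0,0)^*$. This is a parametric bootstrap with long steps.

**Theorem 4** *Let $\gamma,\theta>0$. Suppose that for all $A\in\mathcal O$ the two largest eigenvalues differ by at least $\gamma$, and the angle between $v(A)$ and the first axis is less than $\arccos\kappa-\theta$. Then this model and tracker satisfy (A2)–(A4), and*

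$$|b(A)-s(A)|\le\kappa^{-2}P\big(\|\Xi+\Xi'\|>\tfrac12\gamma\sin\theta\big),\qquad A\in\mathcal O. \tag{8}$$

*If $\|\Xi\|\le\frac14\gamma\sin\theta$ almost surely, then $b=s$ and (A5) holds. In that case Theorem 2 and Corollary 1 hold with $\bar x$ equal to the true fiber $x$.*

For Gaussian noise of level $\sigma$, (8) and Gronwall's inequality give $\sup_t|\bar x(t)-x(t)|\le Ce^{-c/\sigma^2}$, with constants independent of $\sigma$.

If $\Xi'$ is omitted, the tracker is deterministic. The proof of (A3) still applies, and Theorem 1(a) shows that its error about its limit curve has exact order $n^{-1/6}$. Adding noise and averaging therefore improves the rate from $n^{-1/6}$ to $n^{-1/3}$.

## 8 Discussion and conclusion

At a fixed noise level, the spread of a local probabilistic tracker is not a calibrated measure of error. Either the tracker follows a wrong curve, or its cloud is too wide by a factor of nearly $n^{1/6}$. The sampling is nevertheless useful, because it smooths the data at the optimal bandwidth. The results favor reporting the mean streamline and assessing it across scans. Theorem 4 indicates how to reduce the remaining bias.

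The restrictions are substantial. The fiber must cross the slices, and the tracker must keep moving forward. Stopping rules, including curvature thresholds that discard streamlines, are not covered. Voxels are independent, and constants depend on the noise level, so the theory says little when the cloud is no wider than a voxel. Exact inference for the true fiber is proved only for bounded rotation invariant noise, and Theorem 3 explains why it cannot extend to Gaussian noise with a fixed tracker. Finally, we have no closed form for $\Sigma_n$, which is why Corollary 1 uses repeated scans. We have not studied finite-sample performance.

## Appendix: Proofs

Streamlines considered together share the data and have independent seeds and random numbers. A prime marks the second one. Let $\mathcal H_k$ be generated by the data in slices before $k$. Let $\mathcal G_k$ be generated by $\mathcal H_k$, the seeds, and all $\omega_j$ with $j<k$.

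Slice $k$ is independent of $\mathcal G_k$. Hence the states of one or several streamlines form a Markov chain. Streamlines that do not meet in slice $k$ read disjoint windows, so their steps are conditionally independent given $\mathcal G_k$. All $O(\cdot)$ terms are deterministic and uniform over $\mathcal F$, and it suffices to consider large $N$.

*Freezing* Suppose one or two streamlines start within lattice distance $O(j)$ of a point with tensor $A$. In the next $j$ slices they read $O(j)$ voxels, each with a law within $O(\varepsilon j)$ of $p(\cdot;A)$ in total variation. Reveal these voxels one at a time. This shows that the law of the paths is within $C\varepsilon j^2$ of their law in the constant field $A$.

We use the martingale central limit theorem in the following form. If the increments are bounded by constants tending to zero and the predictable covariation converges in probability to a deterministic matrix, then the terminal value is asymptotically normal with that covariance (Hall and Heyde 1980, Corollary 3.1). If the covariation converges at every time to a continuous deterministic function, the convergence is functional (Ethier and Kurtz 1986, Theorem 7.1.4).

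### Proof of Lemma 1

The law of a window is a finite product of copies of $p(\cdot;A)$. By (A2), $A\mapsto P_A$ is twice continuously differentiable in the operator norm on bounded functions. The supremum in (A3) is thus continuous in $A$, and it is nonincreasing in $\ell$. On a compact set, one $\ell$ and one bound $1-c$ therefore serve for all $A$. The same argument makes (A4) uniform on compact sets.

Write $P_A$ also for the kernel of $u_k$, and $\Pi_A$ for integration against $\pi_A$. By (A3), $P_A^j\to\Pi_A$ geometrically in operator norm, so $I-P_A+\Pi_A$ is invertible. For $A$ near $A_0$,

$$\pi_A=\pi_{A_0}(I-P_A+\Pi_{A_0})^{-1}.$$

Hence $\pi_A$, $b(A)$ and $(I-P_A+\Pi_A)^{-1}$ are twice continuously differentiable. Apply the last operator to $u\mapsto\mathbb E_u(\zeta_1-\zeta_0)-b(A)$ to obtain $\chi_A$. Put $\Gamma(A)=\int\mathbb E_u[DD^*]\,\pi_A(du)$, and apply the operator to $u\mapsto\mathbb E_u[DD^*]-\Gamma(A)$ to obtain $\Theta_A$. This gives (5) and the smoothness.

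For (6), couple the two chains in blocks of $\ell$ steps. By (A3) with $z=0$, their internal states can be made equal after a geometric number of blocks. This adds to their distance a quantity with bounded mean.

Then use Mineka's coupling (Lindvall 2002). Let $\mu$ be the law of the displacement and final internal state in a block, and let $\tau$ translate the displacement by a coordinate vector. By (A3) there is a measure $\eta\le\mu\wedge\tau\mu$ of mass $c$. Assign the measure $\eta/2$ to pairs $(w,\tau^{-1}w)$ and $\eta/2$ to pairs $(\tau^{-1}w,w)$. Put the remainder $\mu-(\eta+\tau^{-1}\eta)/2$ on the diagonal.

The internal states stay equal, and one coordinate of the difference performs a lazy simple random walk. From distance $r$, this walk avoids zero for $j$ steps with probability at most $Cr/\sqrt j$. Matching the two coordinates in turn proves (6).

Finally suppose $e^*\Gamma(A)e=0$ for a unit vector $e$. For $\pi_A$-almost every initial $u$, we then have $|e^*(\zeta_j-\zeta_0-jb(A))|\le2\sup|\chi_A|$ for all $j$, almost surely. The laws started from $(0,u)$ and $(z,u)$ are mutually singular for all $j$ when $e^*z$ is large. This contradicts (6). ∎

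### A martingale representation

Assume (A1)–(A3). Let $\Lambda(t,x)$ be the value at time 0 of the solution of $\dot x=\beta(t,x)$ through $(t,x)$. The function $\beta$ is bounded with two bounded derivatives. Hence $\Lambda$ and the inverse of $\Lambda(t,\cdot)$ have bounded first and second derivatives, and $\partial_t\Lambda=-\nabla\Lambda\,\beta$. Put

$$\mathbf x_k=(k\varepsilon,\varepsilon\zeta_k),\qquad A_k=M(\mathbf x_k),\qquad J_k=\nabla\Lambda(\mathbf x_k),\qquad w_k=N\Lambda(\mathbf x_k)+J_k\chi_{A_k}(u_k).$$

Let $D_k=\zeta_{k+1}-\zeta_k-b(A_k)+\chi_{A_k}(u_{k+1})-\chi_{A_k}(u_k)$. Taylor's formula gives $w_{k+1}-w_k=J_kD_k+O(\varepsilon)$. Freezing for one slice and (5) give $\mathbb E[D_k|\mathcal G_k]=O(\varepsilon)$. Define

$$d_k=J_k\big(D_k-\mathbb E[D_k|\mathcal G_k]\big),\qquad W_k=\zeta_0-Na+\sum_{j<k}d_j.$$

The $d_k$ are bounded martingale differences, and

$$w_{k+1}-w_k=d_k+O(\varepsilon),\qquad N\Lambda(\mathbf x_k)=Na+W_k+O(1). \tag{9}$$

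Let $\tilde\Theta_k=J_k\Theta_{A_k}(u_k)J_k^*$ and $\Psi=\nabla\Lambda\,\Gamma(M)\,\nabla\Lambda^*$. The function $\Psi$ is bounded, Lipschitz and uniformly positive definite. By (5) and freezing,

$$\mathbb E\big[d_kd_k^*+\tilde\Theta_{k+1}-\tilde\Theta_k\,\big|\,\mathcal G_k\big]=\Psi(\mathbf x_k)+O(\varepsilon). \tag{10}$$

For two streamlines,

$$\big|\mathbb E[d_kd_k'^*\,|\,\mathcal G_k]\big|\le C\,\mathbf 1\{\text{they meet in slice }k\}. \tag{11}$$

Put $U(t)=\nabla\Lambda(t,\bar x(t))^{-1}$, so that $\dot U=\nabla\beta\,U$ and $U(0)=I$. Inverting $\Lambda$ in (9) gives $|X_n(k\varepsilon)-\bar x(k\varepsilon)|\le C\varepsilon(1+|W_k|)$ and

$$X_n(k\varepsilon)=\bar x(k\varepsilon)+\varepsilon U(k\varepsilon)W_k+O(\varepsilon+\varepsilon^2|W_k|^2). \tag{12}$$

For either seed, Burkholder's inequality gives

$$\mathbb E\max_k|W_k|^4\le CN^2. \tag{13}$$

### Proof of Lemma 2

The first bound follows from the second by the strong Markov property at the first meeting. So let $\rho\le2\sqrt N$, and let the run cover slices $k_0\le k<k_1=k_0+j$.

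Let $\bar{\mathbf x}_k$ be the point at time $k\varepsilon$ on the solution of $\dot x=\beta$ through $\mathbf x_{k_0}$. Put $e_k=|\mathbf x_k-\bar{\mathbf x}_k|+|\mathbf x'_k-\bar{\mathbf x}_k|$. By (9), $e_k$ is bounded, and

$$\mathbb Ee_k^2\le C\varepsilon,\qquad \mathbb E|\zeta_{k_1}-\zeta'_{k_1}|^2\le C(\rho^2+j). \tag{14}$$

Write $\Psi_k=\Psi(\bar{\mathbf x}_k)$, and define

$$\xi_k=\Psi_k^{-1/2}(w_k-w_k'),\qquad \delta_k=\Psi_k^{-1/2}(d_k-d_k'),\qquad T_k=\Psi_k^{-1/2}(\tilde\Theta_k+\tilde\Theta_k')\Psi_k^{-1/2}.$$

Then $1+|\xi_k|$ is comparable to $1+|\zeta_k-\zeta'_k|$, which is $O(N)$. Moreover $\xi_{k+1}-\xi_k=\delta_k+O(\varepsilon(1+|\xi_k|))$. If there is no meeting in slice $k$, (10) and (11) give

$$\mathbb E[\delta_k\delta_k^*+T_{k+1}-T_k\,|\,\mathcal G_k]=2I+O(\varepsilon+e_k).$$

Choose a smooth $f$ on $\mathbb R^2$ with $f(\xi)=\log|\xi|+|\xi|^{-1/2}$ for $|\xi|\ge1$. In that region $\Delta f=\frac14|\xi|^{-5/2}$ and $|\nabla^if|\le C|\xi|^{-i}$ for $i=1,2,3$. Set

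$$F_k=f(\xi_k)+\tfrac12\operatorname{tr}\big(\nabla^2f(\xi_k)T_k\big).$$

For large $|\xi_k|$, Taylor's formula yields

$$\mathbb E[F_{k+1}-F_k\,|\,\mathcal G_k]\ge\tfrac14|\xi_k|^{-5/2}-C|\xi_k|^{-3}-Ce_k|\xi_k|^{-2}-C\varepsilon.$$

By Young's inequality, $Ce_k|\xi_k|^{-2}\le\frac18|\xi_k|^{-5/2}+C'e_k^5$, and $e_k^5\le Ce_k^2$. The right side above is therefore at least $-C(\varepsilon+e_k^2)$ when $|\xi_k|$ exceeds a constant $r_0$.

We have $F_k=\log(1+|\zeta_k-\zeta_k'|)+O(1)$. Choose a constant $F_*$ such that $F_k>F_*$ implies $|\xi_k|>r_0$ and excludes a meeting. Then

$$\tilde F_k=\max(F_k,F_*)+C\sum_{k_0\le i<k}(\varepsilon+e_i^2)$$

is a submartingale. On $\{F_k>F_*\}$ this follows from the drift bound. On the complement, the maximum cannot decrease.

At a meeting, $F_k\le F_*$. By (A4) and freezing, there are fixed $\ell$ and $c$ such that $F$ then reaches $F_*+1$ within $\ell$ slices with conditional probability at least $c$. Optional stopping gives

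$$\mathbb E[\tilde F_{k+\ell}-\tilde F_k\,|\,\mathcal G_k]\ge c\,\mathbf 1\{\text{meeting in slice }k\},\qquad k+\ell\le k_1.$$

Sum over $k$ and use that $\mathbb E\tilde F_k$ is nondecreasing. The expected number of meetings is at most $\ell+(\ell/c)(\mathbb E\tilde F_{k_1}-\tilde F_{k_0})$. By (14) and Jensen's inequality,

$$\mathbb E\tilde F_{k_1}\le\log(1+\rho+\sqrt j)+C,\qquad\tilde F_{k_0}\ge\log(1+\rho)-C.$$

This proves the lemma. ∎

### Proof of Theorem 1

The moment bound in (a) follows from (9) and (13). Sum (10) over $k<tN$. The terms involving $\tilde\Theta$ contribute a telescoping sum and a martingale with bounded increments, so they are $O_P(\sqrt N)$. Hence

$$\frac1N\sum_{k<tN}\mathbb E[d_kd_k^*|\mathcal G_k]\to\int_0^t\Psi(r,\bar x(r))\,dr$$

in probability. The martingale central limit theorem and (12) prove (a), since $\Omega(t)=U(t)\int_0^t\Psi\,dr\;U(t)^*$.

Under (A4), (11) and Lemma 2 show that the cross variation of two streamlines is $O_P(\log N)$. Their normalized errors $\eta_n,\eta_n'$ therefore converge jointly to independent copies of $\eta\sim\mathcal N(0,\Omega(t))$. For bounded continuous $g$,

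$$\mathbb E\big(\mathbb E^Yg(\eta_n)\big)^2=\mathbb E\,g(\eta_n)g(\eta_n')\to(\mathbb Eg(\eta))^2.$$

Thus $\mathbb E^Yg(\eta_n)\to\mathbb Eg(\eta)$ in probability. By (13) and truncation, this extends to polynomials of degree two. Consequently

$$n^{1/6}(\hat X_n(t)-\bar x(t))\to0,\qquad n^{1/3}\hat\Omega_n(t)\to\Omega(t)$$

in probability, and $\Omega(t)$ is positive definite. The mass of (4) under the cloud tends to $1-\alpha$. The quadratic form in (4) tends to zero at $\bar x(t)$ and to infinity at any other fixed point. ∎

The same computation applies in constant fields $A_r\to A$ in $\mathcal M$, with arbitrary initial states and time scale $r^2\to\infty$. It shows that

$$r^{-1}\big[(\zeta-\zeta')_{\lfloor r^2t\rfloor}-(\zeta-\zeta')_0\big]\ \Rightarrow\ \text{Brownian motion with covariance }2\Gamma(A) \tag{15}$$

on bounded time intervals.

### Proof of Theorem 2(a)

Let $\bar W_k$ be the average of $W_k$ over the $S$ streamlines, with $\bar W_k=\mathbb E^YW_k$ if $S=\infty$. It is a martingale, with respect to $\mathcal H_k$ in the latter case. Average (12). By (13) and Jensen's inequality, the supremum of the averaged remainder has $L^2$ norm $O(\varepsilon)$. Doob's inequality gives

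$$\mathbb E\max_k|\bar W_k|^2\le4\,\mathbb E|\bar W_N|^2\le\frac{CN}{S}+4\,|\mathbb E\,W_N^*W_N'|.$$

The seeds are independent and $\mathbb EW_0=O(1)$. By (11), the last term is at most $C$ plus $C$ times the expected number of meetings.

For a point seed, Lemma 2 bounds this by $C\log N$. For a disc seed, the initial distance satisfies $\rho\le2\sqrt N$ and $P(\rho\le r)\le C(1+r)^2/N$. Hence $\mathbb E\log(1+\sqrt N/(1+\rho))\le C$, and Lemma 2 gives a constant. Multiplying by $\varepsilon^2$ proves (a). ∎

### Proof of Theorem 2(b)

All bounds below are uniform over $\mathcal F$, so the field may vary with $N$. Let $K=\lfloor tN\rfloor$ and $\mu_k=\mathbb E^Yd_k$. The $\mu_k$ are bounded martingale differences for $\mathcal H_k$. By (12) and (13),

$$\hat X_n(t)-\bar x(t)=\varepsilon U(K\varepsilon)\sum_{k<K}\mu_k+O_P(\varepsilon). \tag{16}$$

Let $Z_k$ be the state of a pair of streamlines, and write $\gamma_k(Z_k)=\mathbb E[d_kd_k'^*|\mathcal G_k]$. Since $\mu_k\mu_k^*=\mathbb E^Y[d_kd_k'^*]$, the predictable covariation is

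$$Q=\sum_{k<K}\mathbb E[\mu_k\mu_k^*|\mathcal H_k]=\mathbb E^Y\sum_{k<K}\gamma_k(Z_k).$$

By (11) and Lemma 2, $\|\mathbb EQ\|\le C\log N$. We will prove

$$\mathbb E|Q-\mathbb EQ|^2\le C\log N,\qquad \mathbb EQ\ge c(\log N)I. \tag{17}$$

The martingale central limit theorem then applies to $(\mathbb EQ)^{-1/2}\sum_k\mu_k$. Together with (16), it proves (b) with $\Sigma_n=\varepsilon^2U(K\varepsilon)(\mathbb EQ)U(K\varepsilon)^*$.

**Step 1:** *Bounded oscillation* Define

$$h_k(Z)=\mathbb E\Big[\sum_{k\le j<K}\gamma_j(Z_j)\,\Big|\,Z_k=Z\Big].$$

Let $\operatorname{osc}(r)$ be the supremum of $|h_k(Z)-h_k(\tilde Z)|$ over $k\le K$ and over pair states whose corresponding lattice positions differ by at most $r$. We claim that $\operatorname{osc}(2R)\le C$.

Let $r$ be an integer with $r\le N^{1/5}$, and let $j=\lambda r^2$, where the integer $\lambda\ge2$ will be chosen below. Suppose $k+j\le K$.

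First, the probability that a pair started in slice $k$ meets between slices $k+r^2$ and $k+j$ tends to zero as $r\to\infty$. This holds uniformly in the initial states, the field and $N$. Indeed, the probability is zero if the initial distance exceeds $2R(j+1)$. Otherwise freezing costs $C\varepsilon j^2\le C\lambda^2/r$. Pass to subsequences along which the frozen tensor converges and the initial difference divided by $r$ converges or tends to infinity. The assertion follows from (15), because planar Brownian motion almost surely stays a positive distance from any given point during $[1,\lambda]$.

Consequently, from slice $k+r^2$ onward we may give the two members of a pair independent data. This changes the law of $Z_{k+j}$ by $o(1)$ in total variation, since the two evolutions can be made to agree until a meeting.

Now run one pair from $Z$ and another, independently, from $\tilde Z$. By (9), corresponding members are at expected distance at most $Cr$ in slice $k+r^2$. For each of the two corresponding couples, freeze at a common tensor and apply (6) to the remaining $j-r^2$ slices. The two laws of $Z_{k+j}$ are then within

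$$C(\lambda-1)^{-1/2}+o(1)$$

in total variation, with $C$ independent of $\lambda$. Fix $\lambda$, and then $r_0\ge2$, so that this is at most $1/4$ and $r+2Rj\le r^3$ for all $r\ge r_0$.

By Lemma 2, the first $j$ slices contribute at most $C\log r$ to $h_k$. Under a maximal coupling the two states in slice $k+j$ agree with probability at least $3/4$, and their positions always differ by at most $r^3$. If $k+j>K$, Lemma 2 alone bounds $h_k$ by $C\log r$. Therefore

$$\operatorname{osc}(r)\le C\log r+\tfrac14\operatorname{osc}(r^3),\qquad r_0\le r\le N^{1/5}.$$

For $r>N^{1/5}$, Lemma 2 gives $\operatorname{osc}(r)\le C\log N\le5C\log r$. The finite number $\phi=\sup_{r\ge r_0}\operatorname{osc}(r)/\log r$ thus satisfies $\phi\le C+\frac34\phi$. Since $\operatorname{osc}$ is nondecreasing, the claim follows.

**Step 2:** *Concentration* Put $\eta_k=h_{k+1}(Z_{k+1})-\mathbb E[h_{k+1}(Z_{k+1})|Z_k]$. Any two successors of $Z_k$ have positions within $2R$, so $|\eta_k|\le C$ by Step 1. The state $Z_0$ is deterministic, and telescoping gives

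$$Q-\mathbb EQ=\mathbb E^Y\sum_{k<K}\eta_k.$$

Take a second pair on the same data, with martingale differences $\tilde\eta_k$. Then

$$\mathbb E|Q-\mathbb EQ|^2=\sum_{k<K}\mathbb E\operatorname{tr}(\eta_k\tilde\eta_k^*).$$

Given $\mathcal G_k$, the variables $\eta_k$ and $\tilde\eta_k$ are independent and centered unless a member of the first pair meets a member of the second. Applying Lemma 2 to these four couples proves the first bound in (17).

**Step 3:** *Nondegeneracy* Fix a unit vector $e$ and put $A_0=M(0,a)$. By (A5), choose a symmetric matrix $H$ with $|H|\le C$ and $b'(A_0)H=e$. Let $\sigma_{k,z}=(\partial_Hp/p)(Y_{k,z};M(k\varepsilon,\varepsilon z))$. These scores are independent and centered, with bounded variances. For $\lambda\ge1$ define

$$\mathcal S=\sum_{1\le k\le N^{1/3}}\frac{\mathcal S_k}{k},\qquad \mathcal S_k=\sum_{|z-\zeta_0-kb(A_0)|\le\lambda\sqrt k+R}\sigma_{k,z}.$$

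Then $\mathbb E\mathcal S^2\le C\lambda^2\log N$. Since $\mathcal S$ is a function of the data, orthogonality of martingale differences gives

$$\mathbb E\Big[\mathcal S\sum_{k<K}\mu_k\Big]=\sum_{1\le k\le N^{1/3}}\frac1k\,\mathbb E[\mathcal S_kd_k].$$

In the constant field $A_0$, put

$$g(u)=\mathbb E_u\Big[\big(\zeta_1-\zeta_0+\chi_{A_0}(u_1)\big)\sum_{|z|\le R}\sigma_{0,\zeta_0+z}\Big].$$

Differentiate the first identity in (5) in the direction $H$ and integrate against $\pi_{A_0}$. The terms containing $\partial_H\chi$ cancel, leaving $\int g\,d\pi_{A_0}=b'(A_0)H=e$.

Only the scores in the window of $\zeta_k$ contribute to $\mathbb E[\mathcal S_kd_k|\mathcal G_k]$, so this conditional expectation is bounded independently of $\lambda$. On the event

$$|\zeta_k-\zeta_0-kb(A_0)|\le\lambda\sqrt k,$$

the sum $\mathcal S_k$ contains the whole window. There the conditional expectation equals $g(u_k)+o(1)$. Here we use (A2), $\nabla\Lambda(0,\cdot)=I$, and $|\mathbf x_k-(0,a)|=O(N^{-2/3})$.

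Freezing for $k\le N^{1/3}$ slices costs $O(N^{-1/3})$. By Chebyshev's inequality, the event fails with probability at most $C\lambda^{-2}+o(1)$. Uniform ergodicity gives $\mathbb Eg(u_k)=e+O(\exp(-ck))+o(1)$. Thus

$$\mathbb E\Big[\mathcal S\,e^*\sum_{k<K}\mu_k\Big]\ge\tfrac13\big(1-C\lambda^{-2}-o(1)\big)\log N-C.$$

Fix a large $\lambda$. The Cauchy–Schwarz inequality gives $e^*(\mathbb EQ)e\ge c\log N$, which completes (17). ∎

### Proof of Theorem 2(c)

We use a two-point argument, as in the lower bounds for vector fields of Sakhanenko (2010). Let $A_0$ be interior to $\mathcal M$, and choose $H$ with $b'(A_0)H\ne0$. Let $\psi$ be smooth and compactly supported on $\mathbb R^2$, with $\psi(0)=1$. Compare $M_0\equiv A_0$ with

$$M_1(t,x)=A_0+c_0\,\varepsilon\,\psi\big((x-a-tb(A_0))/\sqrt\varepsilon\big)H.$$

Both fields belong to $\mathcal F$ if $c_0$ is small. They differ in $O(N^2)$ voxels, each contributing at most $Cc_0^2\varepsilon^2$ to the squared Hellinger distance. For small $c_0$, the two laws of the data are therefore within $1/2$ in total variation.

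The limit curve of $M_1$ stays within $O(\varepsilon)$ of the line $a+tb(A_0)$, so $\psi=1+o(1)$ along it. The two values of $\bar x(1)$ differ by $c_0\varepsilon\,b'(A_0)H+o(\varepsilon)$. Le Cam's two-point inequality proves (c). ∎

### Proof of Corollary 1

For $S\ge N$, Theorem 1(a) gives $\mathbb E|\hat X_{n,S}(t)-\hat X_n(t)|^2\le C\varepsilon/S\le C\varepsilon^2$. This is negligible in Theorem 2(b). After the same affine normalization, the $m$ estimates converge to independent standard normal vectors. The statistic in (7) is Hotelling's, and it is affine invariant. This gives the coverage, and the bound on $\Sigma_n$ gives the diameter. ∎

### Proof of Theorem 3

A Gaussian density is a real analytic $L^1$-valued function of its mean. The Rician law is the image of a Gaussian law under a fixed map, and the mean of that Gaussian law is analytic in $A$. In both models, therefore, $A\mapsto p(\cdot;A)$ is real analytic into $L^1$. The formulas in the proof of Lemma 1 show that $b$ is real analytic on the whole positive definite cone.

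The slope $s$ is real analytic on $\mathcal D$. This set is connected: each $A\in\mathcal D$ is joined to $I+v(A)v(A)^*$ by a segment in $\mathcal D$, and the directions $v$ fill an open hemisphere.

If $b=s$ on a set of positive measure, then $b=s$ throughout $\mathcal D$. Take $A=I+\tau vv^*$ and let $\tau\downarrow0$. Continuity of $b$ gives $b(I)=(v_2,v_3)^*/v_1$ for every unit vector $v$ with $v_1>0$, which is impossible.

Finally, if $b(M(0,a))\ne s(M(0,a))$, the curves $\bar x$ and $x$ leave $a$ with different velocities. ∎

### Proof of Proposition 1

For a given $\ell$, consider the event that all reachable data in the first $\ell$ slices lie in $\mathcal Y$. It has positive probability. The first slice moves a streamline by a bounded distance. On this event, each later step has, given the data and the past, a law dominating a fixed multiple of the surface measure $\mu$ on $\delta\mathcal C'$.

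The map $(V,V')\mapsto V+V'$ is a submersion where $V\ne\pm V'$. Hence $\mu*\mu$ dominates a multiple of Lebesgue measure on a ball of some radius $r>0$. It follows that $\mu^{*2j}$ dominates a multiple of Lebesgue measure on a ball of radius $jr/2$.

For (A3), the starting points lie in a fixed bounded set. For large $j$, all the corresponding translates of this ball contain a common box

$$[\ell,\ell+\delta\kappa)\times(z_0+[0,1)^2),\qquad \ell\in\mathbb N,\ z_0\in\mathbb Z^2.$$

Every step advances by at least $\delta\kappa$. A point of the path in this box is therefore the first one whose first coordinate is at least $\ell$. The laws of the state in slice $\ell$ thus have a common component, uniformly over the initial states. If the state stores data, that component is a multiple of Lebesgue measure on the box times the law of the stored window restricted to $\mathcal Y$. This proves (A3).

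For (A4), only initial distances at most $r$ need be considered. Choose two small caps in $\mathcal C'$ whose sets of slopes lie in disjoint closed discs. On the same event, with probability bounded below, one streamline takes all its later directions from the first cap and the other from the second. Their distance in slice $\ell$ is then at least $c\ell-C-r$, which exceeds $r$ for large $\ell$. ∎

### Proof of Theorem 4

Condition (A2) is immediate for these location families. If the fitted tensor is close to $A$, the resampled tensor has a density bounded below near $A$. The map $v$ is a submersion there, and $v(A)$ is interior to $\mathcal C$. Proposition 1 therefore gives (A3) and (A4).

Since $\delta V_1\ge1$, each step reads a new slice. In the constant field $A$ the directions are thus i.i.d., and the law of large numbers gives

$$b(A)=\mathbb E(V_2,V_3)^*/\mathbb EV_1.$$

Write $v=v(A)$. Let $V^\circ$ be the leading eigenvector of $A+\Xi+\Xi'$ with $v^*V^\circ\ge0$. Let $E$ be the event that its angle with $v$ is at most $\theta$. On $E$ we have $V=V^\circ$.

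The rotation $2vv^*-I$ commutes with $A$. It therefore preserves the law of $V^\circ$, and it preserves the angle with $v$. Hence $\mathbb E[V^\circ\mathbf 1_E]$ is parallel to $v$, and $\mathbb EV$ differs from a multiple of $v$ by a vector of norm at most $P(E^c)$. Since $\mathbb EV_1\ge\kappa$ and $(1+|s(A)|^2)^{1/2}=1/v_1\le1/\kappa$,

$$|b(A)-s(A)|\le\kappa^{-2}P(E^c).$$

The Davis–Kahan inequality (Yu et al. 2015, Corollary 1) bounds the sine of the angle between $V^\circ$ and $v$ by $2\|\Xi+\Xi'\|/\gamma$. This proves (8).

Under the stated bound on $\Xi$, the right side of (8) vanishes. Then $b=s$ on $\mathcal O$, and $s'$ has rank 2 because $v$ is a submersion. ∎
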